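# Robustly Learning a Matrix Normal Distribution from Very Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix normal distribution on $d\times m$ matrices, $d\ge m$, has a covariance of the form $A\otimes B$. Without outliers it can be learned from about $\kappa=d/m$ samples, however ill-conditioned the factors are. We show how to learn it in polynomial time when an adversary replaces an $\varepsilon$-fraction of the samples. With $n\ge C(\kappa+\varepsilon\kappa^2)$ samples, our estimator has affine-invariant Frobenius error $O(\varepsilon\log(1/\varepsilon)+d/\sqrt n)$. This is minimax optimal except for the factor $\log(1/\varepsilon)$. For square matrices, the number of samples required does not depend on the dimension. We also show that $O(\kappa)$ samples suffice in exponential time, and that for constant $\varepsilon$ low-degree polynomials need about $\kappa^2$.

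## 1 Introduction

Many data sets consist of a few large matrices: electrodes by time points, genes by tissues, or locations by dates. The standard model for such data is the matrix normal distribution [Daw81, Dut99]. An observation is a Gaussian $d\times m$ matrix whose covariance is the Kronecker product of a row covariance $A$ and a column covariance $B$.

Each observation carries many rows and columns, so very few observations are needed. Let $d\ge m$ and $\kappa=d/m$. Franks, Oliveira, Ramachandran and Walter [FORW21] showed that the maximum likelihood estimator has nearly optimal error from $\kappa\,\mathrm{polylog}(d)$ samples, with no assumption on condition numbers. He and Cheng [HC26] recently lowered the sample threshold in the more general tensor model.

One corrupted matrix can move the maximum likelihood estimator arbitrarily far, and robust alternatives have been proposed. Estimators of Tyler's type [ST16] are designed for heavy tails. The matrix minimum covariance determinant [MRF25] has a high breakdown point, but it is defined by a minimization over subsets and computed by local search. To our knowledge, neither has a polynomial-time guarantee of near-optimal error against a constant fraction of adversarial outliers.

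### 1.1 Robustness under Kronecker Structure

Efficient robust estimation in high dimensions began with [DKK+16, LRV16]. Our starting point is the work of Diakonikolas, Kamath, Kane, Li, Moitra and Stewart [DKK+17]. They showed that a spectral *filter* learns an unstructured covariance in dimension $p$ to error $O(\varepsilon\log(1/\varepsilon))$ from $\widetilde O(p^2/\varepsilon^2)$ samples.

Applied to vectorized matrices, their algorithm uses $\widetilde O(d^2m^2/\varepsilon^2)$ samples. Applied to one row and one column of each sample, it gives a rough estimate of each factor, but it still uses about $d^2$ samples. Neither approach reaches the small samples for which the model is intended. This leaves the following question.

> Can a matrix normal distribution be learned in polynomial time, at the minimax rate and for arbitrary factors, when a constant fraction of the samples is corrupted? How many samples does this take?

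### 1.2 Our Results

Our main result is an efficient estimator whose error is optimal up to a factor $\log(1/\varepsilon)$ in the contamination term. It works as soon as $n\gtrsim\kappa+\varepsilon\kappa^2$. Neither bound contains a logarithm of the dimension or a condition number. When $d=O(m)$, a constant number of samples meets the requirement.

Our second result concerns the term $\kappa^2$. An exponential-time version of the estimator needs only $O(\kappa)$ samples. For constant $\varepsilon$, low-degree polynomials fail below about $\kappa^2$ samples. This is evidence that the computational cost of robustness in this model is governed by the aspect ratio. For $m=1$ it reduces to the known gap between $d$ and $d^2$ samples [DKS17].

## 2 Formal Framework

**Notation.** We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle U,V\rangle=\operatorname{tr}(U^TV)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. The error of an estimate is
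$$\operatorname{err}(\widehat\Sigma,\Sigma)=\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I\|_F,$$
which is invariant under changes of basis. Running times count arithmetic operations and symmetric eigendecompositions.

**Robust estimation.** Let $A=PP^T\in\mathbb R^{d\times d}$ and $B=QQ^T\in\mathbb R^{m\times m}$ be positive definite, with $d\ge m$. A sample from $\mathcal{MN}(A,B)$ is $PGQ^T$, where $G$ has independent standard Gaussian entries. Its covariance is $\Sigma=A\otimes B$. The pairs $(tA,B/t)$, $t>0$, all give the same distribution.

**Definition 2.1.** Draw $n$ independent samples $PG_iQ^T$. An adversary inspects them and replaces at most $k=\lfloor\varepsilon n\rfloor$ of them by arbitrary matrices. The result $X_1,\dots,X_n$ is an *$\varepsilon$-corrupted sample*. We write $\mathcal I$ for the set of unchanged indices, the *inliers*.

An unknown mean can be removed by taking differences of pairs, which doubles $\varepsilon$. Throughout,
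$$\kappa=d/m,\qquad \delta=\varepsilon\log(1/\varepsilon)+d/\sqrt n .$$

## 3 Efficient Robust Learning at the Minimax Rate

**Theorem 3.1.** *There are absolute constants $\varepsilon_0,C>0$ such that the following holds. Let $0<\varepsilon\le\varepsilon_0$ and $n\ge C(\kappa+\varepsilon\kappa^2)$. A deterministic $\mathrm{poly}(n,d)$-time algorithm, given $\varepsilon$ and an $\varepsilon$-corrupted sample from $\mathcal{MN}(A,B)$, returns $\widehat\Sigma=\widehat A\otimes\widehat B$ such that, with probability at least $9/10$,*
$$C^{-1}\Sigma\preceq\widehat\Sigma\preceq C\,\Sigma\qquad\text{and}\qquad \operatorname{err}(\widehat\Sigma,\Sigma)\le C\delta .$$
*Moreover, for some $t>0$, $\operatorname{err}(\widehat A,tA)\le C\delta/\sqrt m$ and $\operatorname{err}(\widehat B,B/t)\le C\delta/\sqrt d$.*

In particular, $O(d^2/\varepsilon^2)$ samples suffice to learn the distribution to total variation distance $O(\varepsilon\log(1/\varepsilon))$. The last sentence of the theorem shows that the effect of the outliers on each factor shrinks as the other dimension grows.

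Standard lower bounds show that the error is nearly tight. If $B=I$, the clean data are $nm$ independent vectors from $\mathcal N(0,A)$. Error $\Omega(d/\sqrt{nm})$ in $A$ is then unavoidable, and it becomes $\Omega(d/\sqrt n)$ in $\Sigma$ (see [FORW21]). Error $\Omega(\varepsilon)$ is unavoidable because the adversary can confuse two distributions at total variation distance $\varepsilon/2$. For $m=1$, statistical query lower bounds indicate that efficient algorithms must pay the factor $\log(1/\varepsilon)$ [DKS17].

If $n<\kappa$, the columns of the data do not even span $\mathbb R^d$. Without a limit on running time, this is the only obstacle.

**Theorem 3.2.** *The guarantees of Theorem 3.1 can be achieved in time $2^{O(n)}\mathrm{poly}(d)$ whenever $n\ge C\kappa$.*

For the lower bound, fix $\theta\in(0,1)$ and consider two distributions on $n$ matrices.

- Under $\mathbb Q$, they are independent samples from $\mathcal{MN}(I,I)$.
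- Under $\mathbb P$, draw a uniform unit vector $v\in\mathbb R^d$. Independently for each $i$, let $\lambda_i=-\theta$ with probability $1-\varepsilon/2$ and $\lambda_i=\theta(2/\varepsilon-1)$ otherwise. Then draw $X_i\sim\mathcal{MN}(I+\lambda_ivv^T,I)$.

Except with probability $e^{-\varepsilon n/6}$, $\mathbb P$ produces an $\varepsilon$-corrupted sample from $\mathcal{MN}(I-\theta vv^T,I)$. An estimator with $C^{-1}\Sigma\preceq\widehat\Sigma\preceq C\Sigma$ therefore distinguishes $\mathbb P$ from $\mathbb Q$ by its smallest eigenvalue, once $1-\theta<C^{-2}$.

**Theorem 3.3.** *Let $D\le\varepsilon^2\kappa/8$. Every polynomial $f$ of degree at most $D$ in the entries of the samples satisfies*
$$(\mathbb E_{\mathbb P}f)^2\le \exp\!\Big(\frac{32\,nD^2}{\varepsilon^2\kappa^2}\Big)\,\mathbb E_{\mathbb Q}f^2 .$$

Bounds of this kind are commonly taken as evidence that efficient tests do not exist [Hop18, BKW20]. For constant $\varepsilon$ and $\kappa=d^{\Omega(1)}$, this one rules out degree $d^{\Omega(1)}$ whenever $n\le\kappa^{2-\Omega(1)}$.

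We now describe the main ingredient of the algorithm. The sample savings of [DKK+17] come from asking less of the inliers. A filter need not see their true tail in each direction. It only has to remove more outliers than inliers, and for this a weak tail bound, or just a second moment bound, is enough. We depend on this idea, because with a bounded number of samples no empirical tail is accurate.

We apply the idea to *matrix-valued* quadratic polynomials $X\mapsto X^TMX$. Their second moments are controlled by the inequality
$$\sum_{i=1}^n\|G_i^TMG_i-\operatorname{tr}(M)I\|_F^2\lesssim(d^2+nm^2)\,\|M\|_F^2\qquad\text{for all }M. \tag{1}$$
The two terms on the right balance at $n=\kappa^2$. Inequality (1) is used twice. It lets the filter find $A$ up to a constant factor. It also lets us reuse the same samples for refinement, although the adversary influences every intermediate estimate. The proofs are in Appendices A and B.

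## 4 Filtering

The algorithm has three stages. The last two use the following template. Its parameters are $\sigma\in\{0,1\}$, $\gamma>0$, and a family of vector-valued statistics $f_i(M)$ that are linear in a symmetric matrix $M$ and may depend on the current set $S$. We write $\bar f_S$ for the average over $S$.

**Algorithm 1 (filter template).**

1. Set $S=[n]$ and give each index a *charge* of $0$.
2. By an eigenvector computation, find $M$ with $\|M\|_F=1$ that maximizes $V=\frac1n\sum_{i\in S}\|f_i(M)-\bar f_S(M)\|^2$.
3. If $V\le\sigma^2+100\gamma$, return $S$.
4. Take the $k$ indices in $S$ with the largest scores $\|f_i(M)-\bar f_S(M)\|^2$. Raise their charges, at rates equal to their scores, until some charge reaches $1$.
5. Remove from $S$ the indices with charge $1$, and go to Step 2.

The second-moment filter of [DKK+17] deletes each point with probability proportional to its score. The charges record these probabilities without tossing coins. Deterministic variants, and the restriction to the top scores, are standard [SCV18, DK23].

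### 4.1 Estimating the Smaller Factor

To learn $B$ from the rows of a sample we need to whiten by $A$, and conversely. We break this cycle by growing a corner of the matrix.

Fix a large even constant $g$ and let $L=g^2/2$. Let $J=\lfloor\log_gm\rfloor$. Put $s_j=g^j$ for $j\le J$ and $s_j=m$ for $j>J$. Starting from $E_0=1$, compute
$$E_j=\sum_{l=1}^L X_j^{(l)}\,E_{j-1}^{-1}\,(X_j^{(l)})^T. \tag{2}$$
For even $j$, $X_j^{(l)}$ is the top-left $s_j\times s_{j-1}$ block of the $l$-th sample. For odd $j$, it is the transpose of the top-left $s_{j-1}\times s_j$ block.

Steps $1,\dots,J$ all use the same $L$ samples. Each later step uses $L$ new ones. We output $E_j$ for the odd $j\in\{J+2,J+3\}$. Each step is a flip-flop update [Dut99], and the whole procedure uses at most $4L$ samples.

To make it robust, we use the median trick. Split the data into groups of size $4L$ and compute one candidate per group, discarding any that is undefined or singular. Let $h(B_1,B_2)$ be the logarithm of the ratio of the extreme eigenvalues of $B_1^{-1}B_2$. This is Hilbert's projective metric. Return a candidate $B_0$ that is within distance $2\log3$ of the candidates of more than half of the groups. Then replace every $X_i$ by $X_iB_0^{-1/2}$.

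### 4.2 Estimating the Larger Factor

For a set $S$, let $A_S=\frac1{nm}\sum_{i\in S}X_iX_i^T$. Run Algorithm 1 with $\sigma=0$, $\gamma=\Theta(1+\kappa^2/n)$, and
$$f_i(M)=\frac1m\,X_i^TA_S^{-1/2}MA_S^{-1/2}X_i\in\mathbb R^{m\times m}.$$
Let $A_0=A_S$ for the returned set, and replace every $X_i$ by $A_0^{-1/2}X_i$. For $m=1$, this is the fourth-moment test that [DKK+17] use for covariance estimation.

### 4.3 Refining Both Factors

Both factors are now well conditioned. Given estimates $\widehat A,\widehat B$, let $\widetilde X_i=\widehat A^{-1/2}X_i\widehat B^{-1/2}$. We use Algorithm 1 with $\sigma=1$ to estimate the means of
$$\widetilde X_i\widetilde X_i^T/\sqrt{2m}\qquad\text{and}\qquad\widetilde X_i^T\widetilde X_i/\sqrt{2d}. \tag{3}$$
These means determine the two factors. We update the estimates, clip their eigenvalues to a fixed interval, and repeat $\lceil\log_2n\rceil$ times. Section A.5 gives the formulas.

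## 5 Discussion

The upper and lower bounds agree on the power of $\kappa$ but not on the power of $\varepsilon$: we use $\varepsilon\kappa^2$ samples, while Theorem 3.3 gives $\varepsilon^2\kappa^2$. For $m=1$, this finer question is studied in [DHPT25]. Theorem 3.3 concerns polynomials, and is only evidence about general algorithms. We have not optimized constants or run experiments, and we do not treat tensors of order three or more.

## Appendix A: Proofs of Theorems 3.1 and 3.2

### A.1 Good Sets and the Overall Argument

Throughout, $\varepsilon_0$ is sufficiently small and $C$ is sufficiently large. Put $\gamma_0=\delta^2/\varepsilon$, so that
$$\gamma_0=\varepsilon\log^2(1/\varepsilon)+2\log(1/\varepsilon)\,\frac d{\sqrt n}+\frac{d^2}{\varepsilon n}.$$
Define
$$\Phi_i(M)=G_i^TMG_i-\operatorname{tr}(M)I,\qquad Y_i=\frac{G_iG_i^T-mI}{\sqrt{2m}},\qquad Z_i=\frac{G_i^TG_i-dI}{\sqrt{2d}}.$$
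The matrices $Y_i$ and $Z_i$ are centered and isotropic in their spaces of symmetric matrices.

**Definition A.1.** The sequence $G_1,\dots,G_n$ is *good* if the following hold for a suitable absolute constant $C_1$.

1. For every $H\subseteq[n]$ with $|H|\ge n-2k$, we have $\frac12I\preceq\frac1{nm}\sum_{i\in H}G_iG_i^T\preceq2I$.
2. For every $M$, we have $\sum_i\|\Phi_i(M)\|_F^2\le C_1(d^2+nm^2)\|M\|_F^2$.
3. For every $M$, we have $\|\sum_i\Phi_i(M)\|_F\le C_1d\sqrt n\,\|M\|_F$.
4. For $W\in\{Y,Z\}$, every symmetric $U$ with $\|U\|_F=1$, and every $T\subseteq[n]$ with $|T|\le2k$,
$$\Big|\frac1n\sum_i\langle U,W_i\rangle^2-1\Big|\le C_1\gamma_0,\qquad\sum_{i\in T}\langle U,W_i\rangle^2\le C_1n\gamma_0 .$$

**Lemma A.2.** *If $n\ge C\kappa$, the sequence is good with probability at least $0.91$.*

Multiplying all the data on the left or right changes $P$ and $Q$ but not the $G_i$. Goodness is therefore unaffected by data-dependent whitening. In each proposition below, $P,Q,A,B$ refer to the current coordinates.

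**Proposition A.3.** *If $n\ge C$, then with probability at least $0.99$ the first stage returns $B_0$ with $h(B_0,B)\le\log27$.*

**Proposition A.4.** *Suppose the sequence is good and $I\preceq B\preceq27I$. If $n\ge C\varepsilon\kappa^2$, the second stage returns $A_0$ with $A/2\preceq A_0\preceq6000A$. Without this condition on $n$, such an $A_0$ can be found in time $2^{O(n)}\mathrm{poly}(d)$.*

Let $K=6000$. Let $\mathcal K$ denote the symmetric matrices, of the appropriate size, with spectrum in $[1/K,K]$. Write
$$\Delta(\widehat A,\widehat B)=\sqrt m\,\|\widehat A-A\|_F+\sqrt d\,\|\widehat B-B\|_F .$$

**Proposition A.5.** *Suppose the sequence is good, $n\ge\kappa$, $A,B\in\mathcal K$ and $\operatorname{tr}B=m$. Given $\widehat A,\widehat B\in\mathcal K$ and $\rho\ge\Delta(\widehat A,\widehat B)$, one can compute in polynomial time $A_+,B_+\in\mathcal K$ with $\Delta(A_+,B_+)\le\rho/2+C_2\delta$, where $C_2$ is an absolute constant.*

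We first deduce the theorems.

*Proof of Theorems 3.1 and 3.2.* The events of Lemma A.2 and Proposition A.3 both hold with probability at least $9/10$. After whitening by $B_0$, move a scalar between the factors so that $I\preceq B\preceq27I$. Apply Proposition A.4, using exhaustive search for Theorem 3.2, and whiten by $A_0$. Now $I/6000\preceq A\preceq2I$. Move a scalar again so that $\operatorname{tr}B=m$. Then $A,B\in\mathcal K$.

Start from $\widehat A=I$, $\widehat B=I$ and $\rho=2K\sqrt{dm}$. After $\lceil\log_2n\rceil$ applications of Proposition A.5,
$$\Delta(\widehat A,\widehat B)\le 2Kd/n+2C_2\delta\lesssim\delta .$$
All four matrices lie in $\mathcal K$, so $K^{-4}\Sigma\preceq\widehat\Sigma\preceq K^4\Sigma$ and the bounds on the individual factors follow. Also,
$$\|\widehat\Sigma-\Sigma\|_F\le\|\widehat A-A\|_F\|\widehat B\|_F+\|A\|_F\|\widehat B-B\|_F\le K\Delta(\widehat A,\widehat B),$$
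which gives $\operatorname{err}(\widehat\Sigma,\Sigma)\lesssim\delta$. Undoing the whitening preserves all these bounds. ∎

### A.2 Correctness of the Filter

The two lemmas in this section are versions of standard arguments [DKK+17, DK23]. We include them for completeness.

For a current set $S$, write $H=S\cap\mathcal I$ and $\beta=\sum_{i\in S\setminus H}\|f_i-\bar f_S\|^2$. Since $|H|(\bar f_H-\bar f_S)=-\sum_{S\setminus H}(f_i-\bar f_S)$, Cauchy–Schwarz gives
$$\|\bar f_H-\bar f_S\|^2\le k\beta/|H|^2. \tag{4}$$
We also have the decomposition
$$nV=\beta+\sum_{i\in H}\|f_i-\bar f_H\|^2+|H|\,\|\bar f_H-\bar f_S\|^2. \tag{5}$$

**Lemma A.6.** *Let $\gamma\ge\varepsilon\sigma^2$. Suppose that whenever $|H|\ge n-2k$ and $\|M\|_F=1$, there is a point $\mu$ such that*
$$\sum_{i\in H}\|f_i-\mu\|^2\le n(\sigma^2+\gamma),\qquad\sum_{i\in T}\|f_i-\mu\|^2\le n\gamma\quad\text{for all }T\subseteq H,\ |T|\le k .$$
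*Then Algorithm 1 maintains $|H|\ge n-2k$ and stops within $2k+1$ iterations.*

*Proof.* Consider an iteration with $|H|\ge n-2k\ge n/2$ and $V>\sigma^2+100\gamma$. By (4) and (5), $nV\le2\beta+n(\sigma^2+\gamma)$, so $\beta>49n\gamma$. There are at most $k$ outliers, so the $k$ largest scores sum to at least $\beta$.

Let $T$ be the set of inliers among these $k$ indices. We have $\|\bar f_H-\mu\|^2\le2(\sigma^2+\gamma)$. The total score of $T$ is therefore at most
$$3\sum_{i\in T}\|f_i-\mu\|^2+3k\|\mu-\bar f_H\|^2+3k\|\bar f_H-\bar f_S\|^2\le10n\gamma+12\varepsilon^2\beta<\beta/2 .$$

So the inliers receive less charge than the outliers in each iteration. The outliers can hold at most $k$ units of charge in total. Hence at most $k$ inliers are ever removed, which maintains $|H|\ge n-2k$. Every iteration but the last removes an index. ∎

**Lemma A.7.** *Let $F_1,\dots,F_n,\mu$ be symmetric matrices and let $\gamma\ge\varepsilon$. Suppose that for every symmetric $U$ with $\|U\|_F=1$, the numbers $x_i=\langle U,F_i-\mu\rangle$ satisfy*
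$$\Big|\frac1n\sum_ix_i^2-1\Big|\le\gamma,\qquad\max_{|T|\le2k}\sum_{i\in T}x_i^2\le n\gamma,\qquad\Big|\frac1n\sum_ix_i\Big|\le\sqrt{\varepsilon\gamma}. \tag{6}$$
*Replace the $F_i$ with $i\notin\mathcal I$ arbitrarily, and run Algorithm 1 with $\sigma=1$ and $f_i(U)=\langle U,F_i\rangle$. Then $\|\bar F_S-\mu\|_F\lesssim\sqrt{\varepsilon\gamma}$ for the returned set $S$.*

*Proof.* Lemma A.6 applies, so $H$ omits at most $2k$ indices. Fix $U$. By (6) and Cauchy–Schwarz, $|\sum_Hx_i|\le3n\sqrt{\varepsilon\gamma}$. Thus $|\bar x_H|\le6\sqrt{\varepsilon\gamma}$ and
$$\sum_{i\in H}(x_i-\bar x_H)^2\ge n(1-2\gamma)-18n\varepsilon\gamma\ge n(1-3\gamma).$$
The stopping rule and (5) give $\beta\le103n\gamma$. By (4), $|\bar x_S-\bar x_H|^2\le412\,\varepsilon\gamma$. ∎

### A.3 The Smaller Factor: Proof of Proposition A.3

Because (2) reuses samples, a small part of each block depends on the previous estimate. We show that this spoils only a few eigenvalues, and that the damage does not accumulate.

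Call a positive definite matrix *$(x,z)$-flat* if, for some $t>0$, at most $x$ of its eigenvalues exceed $t$ and at most $z$ are smaller than $t/3$.

**Lemma A.8.** *Let $M$ be an $s\times s$ matrix that is $(x,s/2)$-flat. Let $\Gamma_1,\dots,\Gamma_L$ be independent $s'\times s$ standard Gaussian matrices, where $s'\le gs$. Assume that their rows after the first $y$ are jointly independent of $M$. With probability at least $1-e^{-gs}$, the inverse of $N=\sum_l\Gamma_lM\Gamma_l^T$ is $(y,y+Lx)$-flat.*

*Proof.* Almost surely $[\Gamma_1,\dots,\Gamma_L]$ has full row rank, so $N$ is invertible. Condition on $M$ and scale it so that $t=1$. Let $M^\circ$ be $M$ with its eigenvalues truncated at $1$. Then $\operatorname{tr}M^\circ\ge s/6$, and $M-M^\circ$ is positive semidefinite of rank at most $x$. Put $N^\circ=\sum_l\Gamma_lM^\circ\Gamma_l^T$ and $u=L\operatorname{tr}M^\circ$.

Let $v$ be a unit vector supported on the last $s'-y$ coordinates. Then $v^TN^\circ v$ is a sum of independent $\chi_1^2$ variables with weights in $[0,1]$, and its mean is $u$. By Bernstein's inequality, it lies within $u/4$ of its mean except with probability $2e^{-cu}\le2e^{-cg^2s/12}$, for an absolute constant $c>0$.

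Take a union bound over a $1/4$-net of size at most $9^{gs}$. For large $g$, with probability at least $1-e^{-gs}$, the corresponding principal submatrix of $N^\circ$ has spectrum in $[u/2,3u/2]$.

By interlacing, $N^\circ$ has at most $y$ eigenvalues below this interval and at most $y$ above it. The matrix $N-N^\circ$ is positive semidefinite of rank at most $Lx$. So $N$ has at most $y$ eigenvalues below the interval and at most $y+Lx$ above it. Invert, and take $t=2/u$. ∎

*Proof of Proposition A.3.* First consider a group without outliers. Only its distribution matters, so we may take $P$ and $Q$ lower triangular. The top-left $r\times c$ block of a sample is then $P_rG_{r,c}Q_c^T$, where the subscripts denote top-left blocks.

Let $N_j=P_{s_j}^{-1}E_jP_{s_j}^{-T}$ for even $j$, and use $Q$ in place of $P$ for odd $j$. Then (2) becomes
$$N_j=\sum_l\Gamma_lN_{j-1}^{-1}\Gamma_l^T,$$
where $\Gamma_l$ is the appropriate block of $G^{(l)}$ or its transpose.

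The matrix $N_0$ is a deterministic scalar. For $2\le j\le J$, the earlier steps involve only the first $s_{j-2}$ rows of these $\Gamma_l$. We may therefore apply Lemma A.8 at step $j$ with $y=y_j$, where $y_j=g^{j-2}$ for $2\le j\le J$ and $y_j=0$ for all other $j\ge0$. By induction, $N_j^{-1}$ is $(y_j,y_j+Ly_{j-1})$-flat. The induction continues because $y_j+Ly_{j-1}\le s_j/2$:

- For $j\le J$, it is at most $g^{j-2}+g^{j-1}/2\le s_j/2$.
- For $j=J+1$, it is at most $g^J/2\le m/2$.
- For $j\ge J+2$, it is zero.

The last inverse is $(0,0)$-flat, so the output is within distance $\log3$ of $B$. The total failure probability is at most $\sum_{j\ge1}e^{-g^j}+3e^{-g}\le10^{-3}$.

By Markov's inequality, with probability at least $0.99$, the procedure succeeds on the uncorrupted versions of at least $90\%$ of the groups. There are at least $n/(8L)$ groups, so the adversary touches at most $10\%$ of them when $\varepsilon\le1/(80L)$.

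Thus $80\%$ of the groups give candidates within $\log3$ of $B$, and each of these passes the selection rule. Any candidate that passes is within $2\log3$ of one of them, and hence within $3\log 3$ of $B$. ∎

### A.4 The Larger Factor: Proof of Proposition A.4

Condition 1 of Definition A.1 and $I\preceq Q^TQ\preceq27I$ give
$$A/2\preceq A_H\preceq54A\qquad\text{for all }H\subseteq\mathcal I\text{ with }|H|\ge n-2k. \tag{7}$$

**The filter keeps most inliers.** Suppose $H=S\cap\mathcal I$ has size at least $n-2k$. Then $A_S\succeq A_H\succeq A/2$, so $\widetilde P=A_S^{-1/2}P$ satisfies $\|\widetilde P\|_2^2\le2$.

For $\|M\|_F=1$, put $M'=\widetilde P^TM\widetilde P$ and $\mu=\operatorname{tr}(M')QQ^T/m$. Then $\|M'\|_F\le2$, and every inlier satisfies
$$f_i(M)-\mu=Q\,\Phi_i(M')\,Q^T/m .$$
By Condition 2, $\sum_{i\in H}\|f_i-\mu\|_F^2\le n\gamma$ for $\gamma=54^2C_1(1+\kappa^2/n)$. So Lemma A.6 applies with $\sigma=0$.

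**The output is accurate.** Let $S$ be the returned set, let $v$ be a unit vector, and take $M=vv^T$. Each $f_i$ is then positive semidefinite of rank at most one. Thus $w_i:=\operatorname{tr}f_i$ equals $\|f_i\|_F$.

By the definition of $A_S$, we have $\sum_Sw_i=n$. Hence $\|\bar f_S\|_F\le\operatorname{tr}\bar f_S=n/|S|$. The stopping rule gives
$$\sum_{i\in S}w_i^2=\sum_{i\in S}\|f_i-\bar f_S\|_F^2+|S|\,\|\bar f_S\|_F^2\le100n\gamma+2n\le102n\gamma .$$
By Cauchy–Schwarz, $\sum_{S\setminus H}w_i\le n\sqrt{102\,\varepsilon\gamma}$. This is at most $n/2$, because $\varepsilon\le\varepsilon_0$ and $n\ge C\varepsilon\kappa^2$. Therefore
$$v^TA_S^{-1/2}A_HA_S^{-1/2}v=\frac1n\sum_{i\in H}w_i\ge\frac12 .$$
As $v$ was arbitrary, $A_S\preceq2A_H$. By (7), $A/2\preceq A_S\preceq108A$.

**Exhaustive search.** Search for a set $S$ with $|S|\ge n-k$ such that $A_S\preceq108A_{S'}$ for every $S'\subseteq S$ with $|S'|\ge n-2k$. By (7), $\mathcal I$ is such a set. For any such $S$, taking $S'=S\cap\mathcal I$ gives $A/2\preceq A_S\preceq108\cdot54\,A\preceq6000A$. ∎

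### A.5 Refinement: Proof of Proposition A.5

Put $\widetilde P=\widehat A^{-1/2}P$ and $\widetilde Q=\widehat B^{-1/2}Q$. Write $\widetilde P^T\widetilde P=I+D_A$ and $\widetilde Q^T\widetilde Q=I+D_B$. The matrix $\widetilde P^T\widetilde P$ has the same spectrum as $\widehat A^{-1/2}A\widehat A^{-1/2}$, and similarly for $\widetilde Q$. Hence
$$\|\widetilde P\|_2,\|\widetilde Q\|_2\le K,\qquad\|D_A\|_F\le K\rho/\sqrt m,\qquad\|D_B\|_F\le K\rho/\sqrt d. \tag{8}$$

**Claim A.9.** *Evaluated on the uncorrupted samples, both statistics in (3) satisfy (6) with $\gamma=O(\gamma_0+\rho+\rho^2)$. Their respective centers are*
$$\mu_R=\frac{\operatorname{tr}(I+D_B)}{\sqrt{2m}}\,\widetilde P\widetilde P^T,\qquad\mu_C=\frac{\operatorname{tr}(I+D_A)}{\sqrt{2d}}\,\widetilde Q\widetilde Q^T.$$

*Proof.* Fix a symmetric $U$ with $\|U\|_F=1$. For the first statistic, put $U'=\widetilde P^TU\widetilde P$. Then
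$$x_i=\frac{\langle I+D_B,\Phi_i(U')\rangle}{\sqrt{2m}}=\langle U',Y_i\rangle+r_i,\qquad r_i=\frac{\langle D_B,\Phi_i(U')\rangle}{\sqrt{2m}} .$$
For the second, put $U'=\widetilde Q^TU\widetilde Q$. Then
$$x_i=\frac{\langle U',\Phi_i(I+D_A)\rangle}{\sqrt{2d}}=\langle U',Z_i\rangle+r_i,\qquad r_i=\frac{\langle U',\Phi_i(D_A)\rangle}{\sqrt{2d}} .$$
In both cases (8) gives $\|U'\|_F\le K^2$ and $\big|\|U'\|_F^2-1\big|\lesssim\rho$.

We have $\|I+D_B\|_F\lesssim\sqrt m$ and $\|I+D_A\|_F\lesssim\sqrt d$. So Condition 3 gives
$$\Big|\frac1n\sum_ix_i\Big|\lesssim d/\sqrt n\le\sqrt{\varepsilon\gamma_0}.$$
Condition 2 and (8) give, in both cases,
$$\frac1n\sum_ir_i^2\lesssim\frac{\rho^2(d^2+nm^2)}{ndm}=\rho^2\Big(\frac\kappa n+\frac1\kappa\Big)\le2\rho^2. \tag{9}$$

Let $a_i=x_i-r_i$. By Condition 4, $\frac1n\sum a_i^2$ is within $O(\gamma_0+\rho)$ of $1$ and is $O(1+\gamma_0)$. By (9) and Cauchy–Schwarz,
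$$\Big|\frac1n\sum_ix_i^2-1\Big|\lesssim\gamma_0+\rho+\rho\sqrt{1+\gamma_0}+\rho^2\lesssim\gamma_0+\rho+\rho^2 .$$
Finally, for $|T|\le2k$, we have $\sum_Tx_i^2\le2\sum_Ta_i^2+2\sum_ir_i^2\lesssim n(\gamma_0+\rho^2)$. ∎

By Lemma A.7, the filter gives estimates $\widehat\mu_R,\widehat\mu_C$ with Frobenius error $O(\eta)$, where
$$\eta=\delta+\sqrt{\varepsilon\rho}+\sqrt\varepsilon\,\rho .$$
Define
$$\widehat R=\sqrt{2/m}\;\widehat A^{1/2}\widehat\mu_R\widehat A^{1/2},\qquad\widehat C=\sqrt{2/d}\;\widehat B^{1/2}\widehat\mu_C\widehat B^{1/2}.$$
Let $a=\operatorname{tr}(A\widehat A^{-1})/d$ and $b=\operatorname{tr}(B\widehat B^{-1})/m$. Both lie in $[K^{-2},K^2]$, and
$$\|\widehat R-bA\|_F\lesssim\eta/\sqrt m,\qquad\|\widehat C-aB\|_F\lesssim\eta/\sqrt d .$$

Let $\Pi$ clip eigenvalues to $[1/K,K]$. This is the Frobenius projection onto the convex set $\mathcal K$, so it does not increase the distance to $A$ or to $B$. The update has two steps.

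1. Let $\hat a$ be $\operatorname{tr}(\widehat C)/m$ clipped to $[K^{-2},K^2]$, and set $B_+=\Pi(\widehat C/\hat a)$. Since $\operatorname{tr}B=m$, we have $|\hat a-a|\lesssim\eta/\sqrt{dm}$. Since $\|B\|_F\lesssim\sqrt m$, it follows that $\|B_+-B\|_F\lesssim\eta/\sqrt d$.
2. Let $\hat b=\operatorname{tr}(B_+\widehat B^{-1})/m\in[K^{-2},K^2]$, and set $A_+=\Pi(\widehat R/\hat b)$. By the first step, $|\hat b-b|\lesssim\eta/\sqrt{dm}$. Since $\|A\|_F\lesssim\sqrt d$, it follows that $\|A_+-A\|_F\lesssim\eta/\sqrt m$.

Thus $\Delta(A_+,B_+)\le C_3\eta$ for an absolute constant $C_3$. We have $C_3\sqrt{\varepsilon\rho}\le\rho/4+C_3^2\varepsilon$, and $C_3\sqrt\varepsilon\le1/4$ for small $\varepsilon_0$. As $\varepsilon\le\delta$, the proposition follows. ∎

### A.6 Proof of Lemma A.2

We use two standard Gaussian estimates.

- For $a\ge b$, the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-t,\sqrt a+\sqrt b+t]$, except with probability $2e^{-t^2/2}$.
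- A polynomial $q$ of degree at most two in Gaussians satisfies $(\mathbb E|q|^p)^{1/p}\le p\,(\mathbb Eq^2)^{1/2}$ for $p\ge2$. In particular, it has exponential tails.

We also use the following case of Tikhomirov's theorem.

**Fact A.10** ([Tik18]). *Let $W\in\mathbb R^p$ be centered and isotropic, with $\mathbb E\langle u,W\rangle^8\le b$ for all unit vectors $u$. Let $W_1,\dots,W_N$ be independent copies, where $N\ge2p$. With probability at least $1-1/p$,*
$$\Big\|\frac1N\sum_iW_iW_i^T-I\Big\|_2\le C(b)\Big(\frac{\max_i\|W_i\|^2}N+\Big(\frac pN\Big)^{3/4}\log^4\frac Np+\sqrt{\frac pN}\Big).$$

**Condition 1.** For a fixed $H$, apply the singular value bound to the $d\times|H|m$ matrix $[G_i]_{i\in H}$ with $t=\sqrt{nm}/10$. Since $n\ge C\kappa$ and $\varepsilon$ is small, the condition holds for $H$ except with probability $2e^{-nm/200}$. For small $\varepsilon_0$ there are at most $e^{n/400}$ sets $H$. The total failure probability is at most $0.01$.

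**Conditions 2 and 3.** We use the moment comparison of Haagerup–Thorbjørnsen and Pisier [HT99, Pis12]. Condition 3 is essentially their bound, which is also used in [FORW21]. Condition 2 needs a different count of labels.

Let $G_i'$ be independent copies of the $G_i$, and define
$$\mathcal R=[\,G_1\otimes G_1',\dots,G_n\otimes G_n'\,],\qquad\mathcal T=\sum_iG_i\otimes G_i' .$$
The map $\Phi_i$ has matrix $(G_i\otimes G_i-\mathbb E\,G_i\otimes G_i)^T$. Put $G^\pm=(G\pm G')/\sqrt2$. These are independent standard Gaussian matrices, and
$$G\otimes G-G'\otimes G'=G^+\otimes G^-+G^-\otimes G^+ .$$
By Jensen's inequality, the maps $M\mapsto(\Phi_i(M))_i$ and $M\mapsto\sum_i\Phi_i(M)$ have expected operator norms at most $2\,\mathbb E\|\mathcal R\|_2$ and $2\,\mathbb E\|\mathcal T\|_2$, respectively.

For a $d\times N$ standard Gaussian matrix $\Gamma$, Wick's formula gives
$$\omega_p(N):=\mathbb E\operatorname{tr}(\Gamma\Gamma^T)^p=\sum_\pi d^{\,a(\pi)}N^{\,b(\pi)} .$$
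Here $\pi$ ranges over the pairings of the $2p$ factors. The exponents $a(\pi)$ and $b(\pi)$ count the row and column indices that remain free after paired entries are identified. Take $p=d$. The singular value bound gives
$$\omega_p(N)^{1/p}\le d^{1/p}\big(\mathbb E\|\Gamma\|_2^{2p}\big)^{1/p}\lesssim d+N .$$

By independence of $(G_i)$ and $(G_i')$,
$$\mathbb E\operatorname{tr}(\mathcal R\mathcal R^T)^p=\sum_{i_1,\dots,i_p}\Big(\mathbb E\operatorname{tr}\prod_{l=1}^pG_{i_l}G_{i_l}^T\Big)^2 .$$
A pairing $\pi$ contributes $d^{a(\pi)}m^{b(\pi)}$ to the inner expectation if paired factors have equal labels $i_l$, and zero otherwise. The two factors with label $i_l$ share the $l$-th column index. So the condition says exactly that labels are constant on each of the $b(\pi)$ classes of column indices.

The number of labelings compatible with both $\pi$ and $\pi'$ is therefore at most $n^{\min(b(\pi),b(\pi'))}\le n^{(b(\pi)+b(\pi'))/2}$. Hence
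$$\mathbb E\operatorname{tr}(\mathcal R\mathcal R^T)^p\le\Big(\sum_\pi d^{\,a(\pi)}(m\sqrt n)^{b(\pi)}\Big)^2\le\omega_p(\lceil m\sqrt n\rceil)^2 .$$
Taking $2p$-th roots gives $\mathbb E\|\mathcal R\|_2\lesssim d+m\sqrt n$.

For $\mathcal T$, each of the $2p$ factors has its own label, and $n^p$ labelings are compatible with a given pairing. The same expansion gives $\mathbb E\operatorname{tr}(\mathcal T\mathcal T^T)^p\le n^p\omega_p(m)^2$, so $\mathbb E\|\mathcal T\|_2\lesssim d\sqrt n$.

By Markov's inequality, Conditions 2 and 3 each fail with probability at most $0.01$.

**Condition 4.** Fix $W\in\{Y,Z\}$. Append independent standard Gaussian coordinates to each $W_i$ to reach dimension $p=1000d^2$. If necessary, draw further copies to reach $N=\max(n,2p)$ vectors. These vectors are isotropic, and their eighth moments are bounded by an absolute constant.

The matrix $G_iG_i^T-mI$ has $m$ eigenvalues of size at most $\|G_i\|_2^2+m$, and the others equal $-m$. The $m$ eigenvalues of $G_i^TG_i-dI$ have size at most $\|G_i\|_2^2+d$. So $\|Y_i\|_F^2$ and $\|Z_i\|_F^2$ are $O(\|G_i\|_2^4+d^2)$. With probability at least $0.999$, all the padded vectors therefore have squared norm $O(d^2+\log^2N)$.

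Apply Fact A.10. If $n\ge2p$, the deviation is $O(d/\sqrt n)$. If $n<2p$, then $\sum_{i\le n}\langle U,W_i\rangle^2\le\sum_{i\le N}\langle U,W_i\rangle^2\lesssim d^2$. In either case,
$$\sup_U\Big|\frac1n\sum_{i\le n}\langle U,W_i\rangle^2-1\Big|\lesssim\frac d{\sqrt n}+\frac{d^2}n\lesssim\gamma_0. \tag{10}$$

For the bound on small sets, let $\psi(x)=\min(x^2,\ell^2)$, where $\ell$ is a large constant times $\log(1/\varepsilon)$. Exponential tails give $\mathbb E\psi(\langle U,W\rangle)\ge1-\varepsilon$.

The function $\psi$ is $2\ell$-Lipschitz and vanishes at $0$. Let $\xi_i$ be independent random signs. Symmetrization and the contraction principle give
$$\mathbb E\sup_U\Big|\frac1n\sum_i\psi(\langle U,W_i\rangle)-\mathbb E\psi(\langle U,W\rangle)\Big|\lesssim\frac\ell n\,\mathbb E\Big\|\sum_i\xi_iW_i\Big\|_F\le\frac{\ell d}{\sqrt n}\lesssim\gamma_0 .$$
So with probability at least $0.99$, every $U$ satisfies $\frac1n\sum_i\psi(\langle U,W_i\rangle)\ge1-O(\gamma_0)$. Together with (10), this shows that for $|T|\le2k$,
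$$\sum_{i\in T}\langle U,W_i\rangle^2\le\sum_{i\le n}\langle U,W_i\rangle^2-\sum_{i\le n}\psi(\langle U,W_i\rangle)+2k\ell^2\lesssim n\gamma_0 .$$
The failure probabilities of all four conditions sum to less than $0.09$. ∎

## Appendix B: Proof of Theorem 3.3

The calculation follows the one for spiked Wishart models in [BKW20], with a random spike strength of mean zero.

Let $h_\alpha$ be the orthonormal Hermite polynomials under $\mathbb Q$. By Cauchy–Schwarz, it suffices to bound
$$\Lambda=\sum_{|\alpha|\le D}(\mathbb E_{\mathbb P}h_\alpha)^2 .$$

First consider a single column $x\sim\mathcal N(0,I+\lambda vv^T)$. Comparing coefficients in
$$\mathbb E\,e^{\langle t,x\rangle-\|t\|^2/2}=e^{\lambda\langle t,v\rangle^2/2}$$
shows that Hermite polynomials of odd degree have mean zero. For $|\alpha|=2j$, it gives
$$\mathbb Eh_\alpha(x)=\frac{(2j)!}{2^jj!}\,\frac{\lambda^jv^\alpha}{\sqrt{\alpha!}} .$$
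Let $x'$ have parameters $(\lambda',v')$. By the multinomial theorem,
$$\sum_{|\alpha|=2j}\mathbb Eh_\alpha(x)\,\mathbb Eh_\alpha(x')=\binom{2j}j\Big(\frac{\lambda\lambda'\langle v,v'\rangle^2}4\Big)^j .$$
This is the coefficient of $z^j$ in $(1-\lambda\lambda'\langle v,v'\rangle^2z)^{-1/2}$.

These formal power series multiply over independent columns and samples. Averaging over two independent draws of the hidden parameters gives
$$\Lambda=\sum_{t\le D/2}\mathbb E\langle v,v'\rangle^{2t}\cdot[z^t]\,\varphi(z)^n,\qquad\varphi(z)=\sum_{j\ge0}\binom{m/2+j-1}j(\mathbb E\lambda^j)^2z^j .$$
All coefficients are nonnegative, and $\mathbb E\langle v,v'\rangle^{2t}\le(2t/d)^t\le(D/d)^t$. Hence $\Lambda\le\varphi(D/d)^n$.

Put $q=\varepsilon/2$. We have $\mathbb E\lambda=0$ and $|\mathbb E\lambda^j|\le2q^{1-j}$ for $j\ge2$. The binomial coefficient in $\varphi$ is at most $m^j$. The assumption on $D$ says that $w=D/(\kappa q^2)\le1/2$. Therefore
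$$\varphi(D/d)-1\le4q^2\sum_{j\ge2}w^j\le8q^2w^2=\frac{32D^2}{\varepsilon^2\kappa^2},$$
and $\Lambda\le\exp\big(32nD^2/(\varepsilon^2\kappa^2)\big)$. ∎
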